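# Learning in advance: The multi-armed beta-Stacy bandit problem with delayed and censored survival times

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a survival trial, patients must be assigned while earlier patients are still alive. We solve the resulting Bayesian nonparametric bandit problem to second order, when $n\to\infty$ equally spaced patients enter during a fixed period. The arms have independent beta-Stacy priors with finite means. Over the ages observable during accrual, the priors have full support and $\beta$ bounded away from zero and infinity, and dropout is independent and not certain. The maximal expected payoff is $nV-\kappa\sqrt n+o(\sqrt n)$. Here $V$ is explicit, and $\kappa$ is the sum of the values of separate irreversible investment problems, one for each arm. These problems also describe how every optimal strategy builds up a reserve of order $\sqrt n$ patients on the arms that have not yet led. The constant $\kappa$ is positive unless all prior means are equal. For identical priors with atomless $\alpha$ and $\alpha(t)=O(t)$, the correction is only $O(\log^2 n)$.

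**MSC 2020 subject classifications:** Primary 62C10, 62L05; secondary 62N01.

## 1. Introduction

### 1.1. Problem description

Patients enter a trial one at a time, and each receives one of $d\ge2$ treatments, or arms. The aim is to maximize the expected discounted sum of their survival times. Each decision uses the follow-up accumulated so far. A response is therefore censored permanently if the patient drops out, and temporarily while she is alive and under observation.

We consider large trials whose accrual period is comparable to the lifetimes. At calendar time $t$ nobody has been followed beyond age $t$, where age is measured from entry. Under a beta-Stacy prior the data then say nothing about the hazard after age $t$, whatever the sample size. An arm that trails today may lead later. To recognize that moment we will need long follow-up on this arm, and only patients assigned to it in advance can supply that.

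### 1.2. Related literature

Clayton and Berry (1985) and Chattopadhyay (1994) study Dirichlet bandits. Peluso, Mira and Muliere (2017) introduce the two-armed beta-Stacy bandit, with censored but immediate responses, and study break-even observations. Their Sections 7.1 and 7.2 leave open the extensions to delayed responses and to several arms.

Eick (1988) and Hardwick, Oehmke and Stout (2006) treat parametric delayed bandits by dynamic programming. Chick, Forster and Pertile (2017) consider normal responses with a fixed delay. Guha, Munagala and Pál (2010) obtain constant-factor approximations for general priors when delays are $o(n/\log n)$ stages. In our problem the delays are of order $n$ stages. Algorithms for survival outcomes are proposed by Wu and Wager (2022), Xu, Lu and Song (2026) and Cui and Papanicolaou (2026). Schlisselberg et al. (2025) give frequentist regret bounds when the delay is the payoff. To our knowledge, no sharp expansion of the optimal Bayes payoff was available for nonparametric survival arms with staggered entry.

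Without delay, Lai (1987) finds a Bayes regret of order $\log^2n$ in exponential families. Square-root sample sizes are classical when the design is restricted to two stages (Colton 1963; Cheng, Su and Berry 2003). From that work we take the idea of balancing a linear sampling cost against errors made near ties. Our designs are unrestricted, and the square root is caused by the delay. The reduction of monotone control to optimal stopping in Section 5 is also a known device (Karatzas and Shreve 1984; Baldursson and Karatzas 1997).

### 1.3. Our contribution

Scale the accrual period to $[0,1]$ and let $a$ be the discount function. Let $M^i_t$ be the expected lifetime on arm $i$ given its true survival curve up to age $t$. Under Assumption 2.1 we prove that the optimal payoff is
$$W_n=n\int_0^1a(t)\,\mathbb E\max_iM^i_t\,dt-\sqrt n\sum_{i=1}^d\kappa^i+o(\sqrt n),$$
where
$$\kappa^i=\inf_K\ \mathbb E\left[\int_{[0,1]}a(s)\big(\max_jM^j_s-M^i_s\big)\,dK_s+\int_0^1\frac{w^i_s}{K_s}\,ds\right]$$
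(Theorem 5.6). The infimum is over adapted nondecreasing processes, and $\sqrt nK_s$ stands for the number of patients placed on arm $i$ by time $s$. The weight $w^i$ combines Greenwood's variance with the conditional density of future ties. The problem for one arm does not involve the allocations to any other.

Each problem determines a limiting reserve, which every optimal strategy must follow (Theorem 5.7). Moreover, $\kappa^i>0$ exactly when arm $i$ does not have the largest prior mean. For identical priors with atomless $\alpha$ and $\alpha(t)=O(t)$, a simple rule is within $O(\log^2n)$ of optimal (Theorem 6.1).

The main tool is a finite-sample bound on the cost of near ties (Proposition 4.1). It places the true mean, in convex order, between the Bayes estimate and a Kaplan–Meier type variable. This avoids any boundedness condition on the densities of the random means.

### 1.4. Outline of the paper

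Section 2 collects the properties of the prior, and Section 3 formulates the problem. Section 4 evaluates the cost of near ties. Section 5 contains the general solution, and Section 6 treats identical priors. Applications and open questions are in Sections 7 and 8.

## 2. Beta-Stacy process preliminaries

### 2.1. Definition and assumptions

We omit the arm index when only one arm is involved. Let $F\sim BS(\alpha,\beta)$ on $(0,\infty)$, as in Walker and Muliere (1997). Put
$$S=1-F,\qquad \mu=\int_0^\infty S(u)\,du,\qquad c(u)=\beta(u)+\alpha\{u\},$$
and write $\alpha(t)=\alpha((0,t])$.

The cumulative hazard $A$, given by $dA=dF/S(u-)$, is a beta process (Hjort 1990). It has independent increments and grows only by jumps. At an atom $u$ of $\alpha$ its jump is $\mathrm{Beta}(\alpha\{u\},\beta(u))$. The other jumps form a Poisson process with intensity $x^{-1}(1-x)^{\beta(u)-1}dx\,d\alpha_c(u)$, where $\alpha_c$ is the continuous part of $\alpha$. Hence
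$$\mathbb E\,dA=\frac{d\alpha}{c},\qquad \operatorname{Var}dA=\Big(1-\frac{\alpha\{u\}}c\Big)\frac{d\alpha}{c(c+1)}.\tag{1}$$

Each patient has an independent dropout age $D\in[0,\infty]$, with $G(u)=\mathbb P(D\ge u)$. The function $G$ may depend on the arm, and $D=0$ represents a missing response.

**Assumption 2.1.** *For every arm, $\alpha(1)<\infty$ and $\alpha$ charges every open subinterval of $(0,1)$. The function $\beta$ is bounded away from $0$ and $\infty$ on $(0,1]$. Finally, $\mathbb E\mu<\infty$ and $G(1)>0$.*

This assumption holds throughout. It implies that $\mathbb EA(1)<\infty$ and that, almost surely, $S(1)>0$ and $A$ jumps in every open subinterval of $(0,1)$.

Let $\rho_t=\int_t^\infty\mathbb ES(v)\,dv/\mathbb ES(t)$. Fix $Q$ with $t+\rho_t\le Q$ for all arms and all $t\le1$. The letter $C$ denotes constants that do not depend on $n$ or $t$.

For a cumulative hazard $B$, write $S_B(u,v]$ for the product integral of $1-dB$ over $(u,v]$, and $S_B(v)=S_B(0,v]$. Given $t\le1$ and $\rho\ge0$ with $t+\rho\le Q$, put
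$$r_B(u)=\int_u^tS_B(u,v]\,dv+\rho\,S_B(u,t]\in[0,Q],\qquad \Psi(B)=r_B(0).$$
Integrating the Duhamel equation (Gill and Johansen 1990) gives
$$\Psi(B)-\Psi(B')=-\int_{(0,t]}S_B(u-)\,r_{B'}(u)\,d(B-B')(u).\tag{2}$$

Unless stated otherwise we take $\rho=\rho_t$, and we then write $r_t=r_A$. By independence of increments, for $s\le t$,
$$M_t:=\mathbb E[\mu\mid S(u),u\le t]=\Psi(A)=\int_0^sS(u)\,du+S(s)\,r_t(s).\tag{3}$$
Thus $M$ is a right-continuous martingale with values in $[0,Q]$.

**Lemma 2.2.** *For $s<t\le1$, the variable $r_t(s)$ is independent of $S$ on $[0,s]$. It has a density, which is positive almost everywhere on $(0,t-s)$.*

*Proof.* The variable depends only on the increments of $A$ on $(s,t]$. It is affine and strictly decreasing in the size of any jump in $(s,t)$. If $\alpha$ has an atom there, the corresponding beta jump gives absolute continuity. Otherwise, condition on the jumps smaller than $\eta$ and on the locations of the others. The sizes of the latter have a joint density, and there is at least one of them with probability tending to one as $\eta\to0$.

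For positivity, single out a jump in $(s,s+\eta)$. Take a beta jump if $\alpha$ has an atom there. Otherwise work on the event that exactly one jump there exceeds $\eta$. The size $x$ of this jump has a positive conditional density on $(\eta,1)$. Independently, the remaining jumps in $(s,t]$ total less than $\eta$ with positive probability. In that case $r_t(s)=r_0+(1-x)r_1$, with $r_0\le\eta$ and $r_1\ge(1-\eta)(t-s-\eta)$. Let $\eta\to0$. □

### 2.2. Posterior properties

List the patients of an arm in order of entry. Generate their lifetimes as $X_l=\inf\{u:S(u)\le U_l\}$, with independent uniform variables $U_l$.

A *plan* is a finite list of follow-up times $t\ge\ell_1\ge\ell_2\ge\cdots$. We describe it by $m(u)=\#\{l:\ell_l\ge u\}$. For patient $l$ we observe $X_l\wedge D_l\wedge\ell_l$ and whether $X_l\le D_l\wedge\ell_l$. Let $N$ be the counting measure of the observed ages at death, and let
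$$Y(u)=\#\{l\le m(u):X_l\wedge D_l\ge u\}$$
be the number at risk.

**Theorem 2.3** (Hjort 1990; Walker and Muliere 1997). *Given these data, $F$ is beta-Stacy, with $\alpha$ and $c$ replaced by $\alpha+N$ and $c+Y$.*

In particular, the posterior means of $A$, $S$ and $M_t$ are given by
$$d\hat A=\frac{d\alpha+dN}{c+Y},\qquad \hat S=S_{\hat A},\qquad \hat M_t=\Psi(\hat A).$$
Since no age beyond $t$ is observed, $\hat M_t$ is also the posterior mean of $\mu$.

## 3. The bandit problem with delayed responses

### 3.1. Problem formulation

The arms have independent priors $BS(\alpha^i,\beta^i)$, $i=1,\dots,d$. Patient $k\le n$ enters at time $t_k=(k-1)/n$ and receives arm $\gamma_k$. Her discount is $a_k=a(t_k)$, where $a:[0,1]\to(0,1]$ is continuous and nonincreasing. At time $t\ge t_k$ her follow-up time is $t-t_k$.

A strategy chooses $\gamma_k$, possibly at random, from the data available at $t_k$. Its expected payoff is $\sum_ka_k\mathbb E\mu^{\gamma_k}$, and $W_n$ is the supremum over strategies. We write $n^i(s)$ for the number of patients assigned to arm $i$ by time $s$.

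Let $\mathcal H_t$ be generated by all the curves $S^i$ on $[0,t]$. Let $\mathcal N$ be generated by the *noise*, namely the uniform variables, the dropout ages and the randomization of the strategy. The noise is independent of the curves. For a fixed plan, data at ages up to $t$ are $\mathcal H_t\vee\mathcal N$-measurable. By induction, so are all allocations made up to time $t$.

The event that a strategy produces a given allocation sequence is determined by its randomization and by the data which that sequence yields. Theorem 2.3 therefore holds for adaptive allocations, and the arms remain independent a posteriori.

### 3.2. Expected payoff and advantage

Put
$$M^*_t=\max_iM^i_t,\qquad \Delta^i_t=M^*_t-M^i_t,\qquad V=\int_0^1a(t)\,\mathbb EM^*_t\,dt.$$
An arm *leads* at time $t$ if $\Delta^i_t=0$. By Lemma 2.2 the leader at each fixed $t>0$ is almost surely unique. We use $\hat M^*$, and later $\check M^*$, for the corresponding maxima of estimates.

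The *loss* $\mathcal L_n$ of a strategy is $nV$ minus its expected payoff. We have $\mathbb E\mu^{\gamma_k}=\mathbb EM^{\gamma_k}_{t_k}$, and $\mathbb EM^*_t$ is bounded and nondecreasing. Hence, uniformly over strategies,
$$\mathcal L_n=\sum_ka_k\,\mathbb E\Delta^{\gamma_k}_{t_k}+O(1).\tag{4}$$

Let $\chi_k\in\{0,1\}$ be known once patient $k$ is assigned. Set $\gamma(t)=\gamma_k$ and $\chi(t)=\chi_k$ on $[t_k,t_{k+1})$. On this interval the martingale property gives
$$\mathbb E\big[(1-\chi_k)(\Delta^{\gamma_k}_t-\Delta^{\gamma_k}_{t_k})\big]\le\mathbb E\big[M^*_{t_{k+1}}-M^*_{t_k}\big].$$
The right sides telescope, so
$$\mathcal L_n\ge\sum_ka_k\,\mathbb E[\chi_k\Delta^{\gamma_k}_{t_k}]+n\int_0^1a(t)\,\mathbb E\big[(1-\chi(t))\Delta_t^{\gamma(t)}\big]dt-O(1).\tag{5}$$

## 4. The cost of near ties

### 4.1. A finite-sample bound

Define
$$L(x,\hat x,y)=\max(x,y)-\max(\hat x,y)-(x-\hat x)\mathbb 1\{\hat x>y\}.$$
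This function is nonnegative. It equals $|x-y|$ for $y$ strictly between $x$ and $\hat x$, and it vanishes outside the closed interval between them. In particular $\int L\,dy=(x-\hat x)^2/2$.

Suppose that $x^1,\dots,x^d$ are bounded and conditionally independent, with conditional means $\hat x^i$. Replacing them one at a time gives
$$\mathbb E\big[\max_ix^i-\max_i\hat x^i\big]=\sum_i\mathbb EL(x^i,\hat x^i,y^i),\qquad y^i=\max\big(\{\hat x^j\}_{j<i}\cup\{x^j\}_{j>i}\big).\tag{6}$$

**Proposition 4.1.** *Take a deterministic plan, $0\le b<t\le1$, and $\rho\ge0$ with $t+\rho\le Q$. Let $B$ have the increments of $\hat A$ on $(0,b]$ and those of $A$ on $(b,t]$. For every real $y$,*
$$\mathbb EL\big(\Psi(B),\Psi(\hat A),y\big)\le2Q\,\mathbb E\int_{(b,t]}\frac{S(u-)\,d\alpha(u)}{c(u)+Y(u)}\le C\int_{(b,t]}\frac{d\alpha(u)}{1+m(u)}.$$

*Proof.* The posterior mean of $\Psi(B)$ is $\Psi(\hat A)$. The left side therefore equals $\mathbb E\max(\Psi(B),y)-\mathbb E\max(\Psi(\hat A),y)$.

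Put $d\tilde A=dN/Y$ where $Y>0$, and $d\tilde A=dA$ where $Y=0$. Given $F$, the process $N-\int Y\,dA$ is a martingale in age, and so is $\tilde A-A$. Let $\tilde B$ have the increments of $\hat A$ on $(0,b]$ and those of $\tilde A$ on $(b,t]$. By (2),
$$\Psi(\tilde B)-\Psi(B)=-\int_{(b,t]}S_{\tilde B}(u-)\,r_A(u)\,d(\tilde A-A)(u).$$
This has mean zero given $F$ and the data at ages up to $b$. By Jensen's inequality, the quantity to be bounded is at most $\mathbb E|\Psi(\tilde B)-\Psi(\hat A)|$.

Since $dN=Y\,d\tilde A$, we have $d\hat A-d\tilde A=(d\alpha-c\,d\tilde A)/(c+Y)$. Another application of (2) gives
$$|\Psi(\tilde B)-\Psi(\hat A)|\le Q\int_{(b,t]}\hat S(u-)\,\frac{d\alpha+c\,d\tilde A}{c+Y}.$$
The integrand is predictable in age. In expectation we may therefore replace $d\tilde A$ by $dA$, and then, by independence of increments, $dA$ by $d\alpha/c$. Since $Y$ is observed, we may next replace $\hat S(u-)$ by $S(u-)$. This proves the first inequality.

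Given $F$, the variable $Y(u)$ is binomial with parameters $m(u)$ and $p=S(u-)G(u)$. Thus $\mathbb E[(1+Y(u))^{-1}\mid F]\le1/((1+m(u))p)$, which gives the second inequality. □

**Remark 4.2.** The proof of the first inequality is unchanged if each patient is observed over an arbitrary given age interval, at the start of which she is known to be alive.

### 4.2. Asymptotic variance

Define the Greenwood measure on $(0,t]$ by
$$dv_t(u)=\frac{r_t(u)^2S(u)}{G(u)}\,dA(u).$$
Its total mass is at most $Q^2/G(1)$.

For the rest of this section fix $0\le b_0<b<t$ and $\varepsilon>0$. For each $n$, let every arm have a plan, deterministic or adaptively generated, with $m_n\ge\varepsilon\sqrt n$ on $(0,b]$. Let $\mathcal G$ be generated by the allocations, the data, and the increments of all the $A^i$ on $(0,b_0]\cup(b,t]$.

Then $\check M:=\mathbb E[M_t\mid\mathcal G]=\Psi(\check A)$, where $\check A$ has the increments of $\hat A$ on $(b_0,b]$ and those of $A$ elsewhere. Put
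$$Z_n=n^{1/4}(M_t-\check M),\qquad V_n=\int_{(b_0,b]}\frac{\sqrt n}{m_n(u)}\,dv_t(u).$$

**Lemma 4.3.** *We have $\mathbb EZ_n^4\le C/\varepsilon^2$. For every bounded $\mathcal H_t$-measurable $\xi$, $\mathbb E[\xi(Z_n^2-V_n)]\to0$.*

*Proof.* Let $m_0=\lceil\varepsilon\sqrt n\rceil$. For $u\le b$ put
$$\bar S(u)=\frac{\#\{l\le m_0:X_l>u,\ D_l\ge u\}}{m_0G(u)},$$
and extend $\bar S$ to $(b,t]$ using the true hazard. The resulting estimate $\bar M$ of $M_t$ is $\mathcal G$-measurable. Given $F$, it is an average of $m_0$ bounded independent variables with mean $M_t$. Hence
$$\|M_t-\check M\|_4\le2\|M_t-\bar M\|_4\le Cm_0^{-1/2}.$$

By the Glivenko–Cantelli theorem, $\mathbb E\sup_{[0,t]}|\bar S-S|\to0$. This has two consequences. First, $\mathbb E[S^p\mid\mathcal G]\to S^p$ uniformly in probability for $p=1,2$. Second, $\xi_n:=\mathbb E[\xi\mid\mathcal G]\to\xi$ in $L^2$, as one sees by approximating $\xi$ by continuous functions of finitely many values of the curves. Glivenko–Cantelli, applied to all sample sizes at least $m_0$, also gives $Y(u)/m_n(u)\to S(u-)G(u)$ uniformly on $(0,b]$.

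By (1), (2) and Theorem 2.3,
$$\mathbb E[Z_n^2\mid\mathcal G]=\int_{(b_0,b]}q_n\,d\hat A,\qquad q_n(u)=\frac{\sqrt n\;\mathbb E[S(u-)^2\mid\mathcal G]\;r_{\check A}(u)^2\,(1-\hat A\{u\})}{c(u)+Y(u)+1}.$$
We have $S_{\check A}\to S$ uniformly and $S(1)>0$. Therefore $r_{\check A}(u)\to r_t(u)$ and $1-\hat A\{u\}\to S(u)/S(u-)$, uniformly on $(b_0,b]$ in probability. It follows that $\int_{(b_0,b]}q_n\,dA-V_n\to0$ in probability.

Let $\Gamma\in\mathcal G$ be the event that $Y\ge\eta\sqrt n$ on $(b_0,b]$. On $\Gamma$ we have $q_n\le Q^2/\eta$. Since $\hat A$ is the conditional mean of $A$ on $(b_0,b]$, dominated convergence gives
$$\mathbb E[\xi_n\mathbb 1_\Gamma Z_n^2]=\mathbb E\Big[\xi_n\mathbb 1_\Gamma\int_{(b_0,b]}q_n\,dA\Big]=\mathbb E[\xi_n\mathbb 1_\Gamma V_n]+o(1).$$
Finally, $\limsup_n\mathbb P(\Gamma^c)\to0$ as $\eta\to0$. The fourth moment bound and the boundedness of $V_n$ allow us to remove $\mathbb 1_\Gamma$ and to replace $\xi_n$ by $\xi$. □

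### 4.3. The exact cost

For $s<t$, let $f^i_{s,t}$ be the conditional density of $\max_{j\ne i}M^j_t$ given $\mathcal H_s$. It exists by Lemma 2.2, and it depends only on the arms other than $i$. For almost every $y$, we have $\mathbb E[f^i_{s',t}(y)\mid\mathcal H_s]=f^i_{s,t}(y)$ when $s<s'<t$. Since $M^i_t$ has a density and the arms are independent,
$$\mathbb E[\xi f^i_{s',t}(M^i_t)]=\mathbb E[\xi f^i_{s,t}(M^i_t)]\tag{7}$$
for every nonnegative $\mathcal H_s\vee\sigma(F^i)$-measurable $\xi$.

Let $L^i_n=L(M^i_t,\check M^i,y^i)$ be the $i$-th term of (6), with $x^j=M_t^j$ and $\hat x^j=\check M^j$.

**Proposition 4.4.** *Uniformly in $b$ and $t$,*
$$\mathbb E\big[f^i_{b,t}(M^i_t)\,v^i_t((0,b])\big]\le C.\tag{8}$$
*In the setting of Section 4.2, suppose that the plans restricted to $(b_0,b]$ are $\mathcal H_b\vee\mathcal N$-measurable. Let $\Gamma_n\in\mathcal H_b\vee\mathcal N$ and $\Gamma\in\mathcal H_b$, with $\mathbb 1_{\Gamma_n}\to\mathbb 1_\Gamma$ in probability. Then*
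$$\liminf_n\Big\{\sqrt n\,\mathbb E[\mathbb 1_{\Gamma_n}L^i_n]-\tfrac12\mathbb E\big[\mathbb 1_\Gamma f^i_{b,t}(M^i_t)V^i_n\big]\Big\}\ge0.\tag{9}$$
*If the plans are deterministic, $b_0=0$ and $V^i_n$ converges almost surely, the expression in braces tends to zero.*

*Proof.* Write $M=M^i_t$ and $f=f^i_{b,t}$, and omit the index $i$ where possible. Each $\check M^j$ is an affine function of $r^j_t(b)$. Its coefficients are $\mathcal H_b\vee\mathcal N$-measurable, and they converge in probability to those in (3).

Given $\mathcal H_b\vee\mathcal N\vee\sigma(F^i)$, the variable $y^i$ therefore has a density $f_n$, which is $\mathcal H_b\vee\mathcal N$-measurable. Translations and dilations are continuous in $L^1$, so $\mathbb E\|f_n-f\|_1\to0$. Moreover,
$$\mathbb E[\mathbb 1_{\Gamma_n}L_n]=\mathbb E\Big[\mathbb 1_{\Gamma_n}\int L(M,\check M,y)f_n(y)\,dy\Big].\tag{10}$$

*Deterministic plans.* Suppose that $b_0=0$ and $V_n\to V_\infty$. Put $\nu_n(y)=\sqrt n\,\mathbb EL(M,\check M,y)$. Condition on $r_t(b)$, and apply Proposition 4.1 with $(b,t,\rho)$ replaced by $(0,b,r_t(b))$. This gives $\nu_n\le C/\varepsilon$.

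For continuous $g$, Lemma 4.3 gives $\int g\nu_n\to\frac12\mathbb E[g(M)V_\infty]$. Hence the measure $\frac12\mathbb E[V_\infty;M\in dy]$ has a density bounded by $C/\varepsilon$, and the convergence extends to all $g\in L^1$. Since $f_n$ and $f$ are now independent of arm $i$,
$$\sqrt n\,\mathbb EL_n=\int\nu_n(y)\,\mathbb Ef_n(y)\,dy\longrightarrow\tfrac12\mathbb E[f(M)V_\infty]\le C/\varepsilon.\tag{11}$$
The constant plans $m_n=\lceil\sqrt n\rceil$ give (8).

*General plans.* Let $h$ be the density of $M$ given $\mathcal H_b\vee\mathcal N$; it is $\mathcal H_b$-measurable. Put $\Xi=\{h(M)\le p,\ f(M)\le p\}$ for a large $p$. We obtain a lower bound by restricting the right side of (10) to $\Xi\cap\{|Z_n|\le R\}$.

On this event $L$ is at most $Rn^{-1/4}$, and it vanishes for $|y-M|>Rn^{-1/4}$. Replacing $f_n(y)$ by $f(M)$ thus changes $\sqrt n$ times the restricted expectation by at most
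$$R\int_{-R}^R\mathbb E\big[\mathbb 1_\Xi\,|f_n(M+zn^{-1/4})-f(M)|\big]dz\le Rp\int_{-R}^R\mathbb E\|f_n(\cdot+zn^{-1/4})-f\|_1\,dz\to0.$$
What remains is, by Lemma 4.3,
$$\tfrac12\mathbb E\big[\mathbb 1_{\Gamma_n\cap\Xi}f(M)Z_n^2\mathbb 1\{|Z_n|\le R\}\big]\ge\tfrac12\mathbb E[\mathbb 1_{\Gamma\cap\Xi}f(M)V_n]-\frac{Cp}{\varepsilon^2R^2}-o(1).$$
Let $R\to\infty$ and then $p\to\infty$. The last step is uniform in $n$, by (8) and the bound $V_n\le v_t((0,b])/\varepsilon$. This proves (9).

For the final assertion, apply (9) to the complements of $\Gamma_n$ and $\Gamma$, and subtract from (11). □

## 5. Bandit solution with general priors

### 5.1. Framework setting

For a nonnegative $(\mathcal H_s)$-progressive process $\varphi$ and $\delta>0$, put
$$\lambda^i_{t,\delta}(\varphi)=\frac12\,\mathbb E\Big[f^i_{t-\delta,t}(M^i_t)\int_{(\delta,t-\delta]}\varphi_{t-u}\,dv^i_t(u)\Big],$$
with value zero if $t\le2\delta$. By (7) and (8), this increases as $\delta\downarrow0$ to a limit $\lambda^i_t(\varphi)\le C\sup\varphi$.

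The map $\varphi\mapsto\int_0^1a(t)\lambda^i_t(\varphi)\,dt$ is therefore integration against a finite measure on the progressive sets. This measure is absolutely continuous with respect to $d\mathbb P\,ds$, because all the $v_t^i$ are carried by the countable set of jumps of $A^i$.

**Definition 5.1.** The *weight* $w^i$ is the density of this measure:
$$\mathbb E\int_0^1w^i_s\varphi_s\,ds=\int_0^1a(t)\lambda^i_t(\varphi)\,dt.$$
We write $\Omega^i=\mathbb E\int_0^1w^i_s\,ds<\infty$. A *reserve* is an $(\mathcal H_s)$-adapted, nondecreasing, right-continuous process $K$ with values in $(0,\infty)$, and we set $K_{0-}=0$. Define
$$J^i(K)=\mathbb E\int_{[0,1]}a(s)\Delta^i_s\,dK_s+\mathbb E\int_0^1\frac{w^i_s}{K_s}\,ds,\qquad \kappa^i=\inf_KJ^i(K).$$

The shift $t-u$ expresses the delay. A decision at time $t$ can use information about age $u$ only from patients who entered by time $t-u$.

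### 5.2. Properties of the limiting problem

Let $\psi(x)=1/(1+x)$ for $x\in[0,\infty]$.

**Proposition 5.2.**

(a) *With $\sigma$ ranging over the stopping times with values in $[0,1]\cup\{\infty\}$,*
$$\kappa^i=\int_0^\infty\inf_\sigma\mathbb E\Big[a(\sigma)\Delta^i_\sigma\mathbb 1\{\sigma\le1\}+\frac1{x^2}\int_0^{\sigma\wedge1}w^i_s\,ds\Big]dx.$$

(b) *We have $\kappa^i\le2(\Delta^i_0\Omega^i)^{1/2}$, and $\kappa^i>0$ whenever $\Delta^i_0>0$.*

(c) *There is an adapted process $K^{i*}$ with values in $[0,\infty]$ such that, for every reserve $K$,*
$$\mathbb E\int_0^1w^i_s\big(\psi(K_s)-\psi(K^{i*}_s)\big)^2ds\le J^i(K)-\kappa^i.\tag{12}$$
*Up to null sets of $w^i\,d\mathbb P\,ds$, this process is unique and positive, and it is finite wherever $\inf_{u\le s}\Delta^i_u>0$.*

*Proof.* We omit the index $i$.

(a) Denote the expectation in the statement by $g(x,\sigma)$, and its infimum by $g(x)$. For a reserve $K$ put $\sigma_x=\inf\{s:K_s\ge x\}$. A change of variables, together with $1/K_s=\int_0^\infty x^{-2}\mathbb 1\{s<\sigma_x\}dx$, gives
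$$J(K)=\int_0^\infty g(x,\sigma_x)\,dx\ge\int_0^\infty g(x)\,dx.$$

Conversely, choose $\eta$-optimal stopping times for $x=h,2h,\dots,ph$, and arrange them in increasing order $\tau_1\le\dots\le\tau_p$. These are again stopping times. Sorting preserves the sum of the first terms of $g$, and it does not increase the sum of the second terms. Put $K_s=h+h\sum_l\mathbb 1\{\tau_l\le s\}$. Since $g(x,\sigma)$ is nonincreasing in $x$,
$$J(K)\le hQ+\int_0^\infty g(x)\,dx+ph\eta+\frac{\Omega}{ph}.$$
Let $\eta\to0$, $p\to\infty$ and $h\to0$, in this order.

(b) Constant reserves give the upper bound. Suppose that $\Delta_0>0$. By right-continuity there is $s\in(0,1/8]$ for which the event
$$\Gamma=\{\Delta\ge\Delta_0/2\text{ on }[0,s],\ S^j(s)>1/2\text{ for all }j\}$$
has positive probability. On $\Gamma$, Lemma 2.2 shows that for $t>1/2$ every $M^j_t$ has a density given $\mathcal H_s$ that is positive almost everywhere on $(1/8,3/16)$. Take $\delta=s/2$ and
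$$\zeta=\frac12\int_{1/2}^1a(t)f_{t-\delta,t}(M_t)\,v_t([t-s,t-\delta])\,dt.$$
The last factor is almost surely positive, so (7) gives $\mathbb E[\mathbb 1_\Gamma\zeta]>0$. With $p=a(1)\Delta_0/2$, every reserve satisfies
$$J(K)\ge\mathbb E[\mathbb 1_\Gamma(pK_s+\zeta/K_s)]\ge2\,\mathbb E[\mathbb 1_\Gamma\sqrt{p\zeta}]>0.$$

(c) For $x,y>0$,
$$\frac1x+\frac1y-\frac4{x+y}=\frac{(x-y)^2}{xy(x+y)}\ge(\psi(x)-\psi(y))^2.$$
Since $J((K+K')/2)\ge\kappa$, it follows that
$$\mathbb E\int_0^1w_s\big(\psi(K_s)-\psi(K'_s)\big)^2ds\le J(K)+J(K')-2\kappa.$$
Along a minimizing sequence, $\psi(K)$ is therefore Cauchy in $L^2(w\,d\mathbb P\,ds)$. Its limit defines $K^*$, and both (12) and uniqueness follow.

Now pass to an almost everywhere convergent subsequence. Fatou's lemma applied to $\mathbb E\int w/K\le J(K)$ gives positivity. Applied to $a(1)\mathbb E[K_s\inf_{u\le s}\Delta_u]\le J(K)$, it gives finiteness. □

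### 5.3. A lower bound for all strategies

Fix $\varepsilon,B>0$ and put $m_0=\lceil\varepsilon\sqrt n\rceil$. For a strategy with horizon $n$, define
$$K^{i,n}_s=\frac{m_0+n^i(s)\wedge\lfloor B\sqrt n\rfloor}{\sqrt n}.$$
For each value of the noise this is a reserve. When $J^i$ and $\lambda^i$ are applied to it, they include an average over the noise. In particular $J^i(K^{i,n})\ge\kappa^i$.

**Proposition 5.3.** *For every sequence of strategies,*
$$\frac{\mathcal L_n}{\sqrt n}\ge\sum_iJ^i(K^{i,n})-C(\varepsilon+1/B)-o(1),$$
*where $C$ does not depend on $\varepsilon$ or $B$.*

*Proof.* In (5), let $\chi_k=1$ when patient $k$ is among the first $\lfloor B\sqrt n\rfloor$ assigned to her arm. The sum in (5), divided by $\sqrt n$, is then at least
$$\sum_i\mathbb E\int_{[0,1]}a\Delta^i\,dK^{i,n}-dQ\varepsilon-o(1).$$

To bound the integral in (5), put $m_0$ auxiliary patients at the head of each arm's list. They enter at time zero, earn nothing and are ignored by the strategy. Fix $\delta>0$. For $t>2\delta$ we use Section 4.2 with
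$$b_0=\delta,\qquad b=t-\delta,\qquad m^i_n(u)=m_0+n^i(t-u).$$
For $u>\delta$ we have $t-u<b$, so these plans are measurable as required in Proposition 4.4.

Both $\chi(t)$ and $\gamma(t)$ are $\mathcal G$-measurable. Therefore
$$\mathbb E\big[(1-\chi(t))\Delta_t^{\gamma(t)}\big]\ge\mathbb E\big[(1-\chi(t))(M^*_t-\check M^*)\big].$$
Also $\int_0^1\chi(t)\,dt\le dBn^{-1/2}$. By Hölder's inequality and Lemma 4.3,
$$\int_{2\delta}^1\mathbb E\big[\chi(t)|M^*_t-\check M^*|\big]dt=O(n^{-3/8}\,n^{-1/4})=o(n^{-1/2}).$$
We may thus discard the factor $1-\chi(t)$.

Since $\sqrt n/m^i_n(u)\ge1/K^{i,n}_{t-u}-1/B$, formulas (6), (8) and (9) give, for each $t>2\delta$,
$$\sqrt n\,\mathbb E[M^*_t-\check M^*]\ge\sum_i\lambda^i_{t,\delta}(1/K^{i,n})-C/B-o(1).$$
The left side is nonnegative and the sum is at most $C/\varepsilon$. We may therefore integrate over $t$, by dominated convergence.

Finally, $\lambda^i_t-\lambda^i_{t,\delta}$ is a positive functional, so
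$$\int_0^1a(t)(\lambda^i_t-\lambda^i_{t,\delta})(1/K^{i,n})\,dt\le\frac1\varepsilon\int_0^1(\lambda^i_t-\lambda^i_{t,\delta})(1)\,dt.$$
The right side does not depend on $n$, and it vanishes as $\delta\to0$. □

### 5.4. Strategies that attain the bound

Call a reserve *simple* if it takes finitely many values and changes only on a deterministic grid $0=s_0<\dots<s_p<1$ that avoids the atoms of all the $\alpha^j$.

The infimum $\kappa^i$ is unchanged if it is restricted to simple reserves. Indeed, replacing $K$ by $\varepsilon+K\wedge B$ raises $J^i$ by at most $Q\varepsilon+\Omega^i/B$. Freezing the result between the points of a fine grid raises it by an arbitrarily small amount, by right-continuity of $a\Delta^i$ and dominated convergence. The values can then be rounded.

Fix simple reserves $K^1,\dots,K^d\ge\varepsilon$ on a common grid. Their initial values are deterministic.

**Definition 5.4.** The *reserve strategy* enrols a block of *reserve patients* immediately after each $s_l$. The block brings the number of reserve patients on arm $i$ up to $\lceil\hat K^i_l\sqrt n\rceil$, rotating among the arms that are still short.

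Here $\hat K^i_0=K^i_0$. For $l\ge1$, $\hat K^i_l$ is the larger of $\hat K^i_{l-1}$ and a posterior mode of $K^i_{s_l}$, given the data of block $0$ at time $s_l$.

Every other patient receives an arm with the largest posterior mean $\hat M^i_{t_k}$, computed from the reserve patients alone.

Each block lasts a time $O(n^{-1/2})$, so the strategy is well defined for large $n$.

**Proposition 5.5.** *The reserve strategy satisfies $\limsup_n\mathcal L_n/\sqrt n\le\sum_iJ^i(K^i)$.*

*Proof.* We generate the reserve patients from lists of their own. At time $s_l$, block $0$ estimates every curve consistently on $[0,s]$ for each $s<s_l$. Almost surely no curve jumps at $s_l$. As in Lemma 4.3, it follows that $\mathbb P(\hat K^i_l=K^i_{s_l})\to1$. By right-continuity, the reserve patients contribute
$$\sqrt n\sum_i\mathbb E\int_{[0,1]}a\Delta^i\,dK^i+o(\sqrt n)$$
to (4).

Given the reserve data, $M^*_t-\hat M^*_t$ has nonnegative mean. The other patients therefore contribute at most $\sum_ka_k\mathbb E[M^*_{t_k}-\hat M^*_{t_k}]$. Both $\mathbb EM^*_t$ and $\mathbb E\hat M^*_t$ are bounded and nondecreasing, so this sum equals
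$$n\int_0^1a(t)\,\mathbb E[M^*_t-\hat M^*_t]\,dt+O(1).\tag{13}$$

Call the array $(\hat K^i_l:s_l\le t)$ the *design*. The number of possible designs does not depend on $n$, and each design determines deterministic plans. Rotation in block $0$ ensures that these satisfy
$$\frac1{1+m^i(u)}\le\frac1{\varepsilon\sqrt n}+\min\Big(1,\frac d{n(t-u)}\Big).$$

For $0\le b<t$, let $\check M^i$ use the estimated hazard on $(0,b]$ and the true hazard on $(b,t]$. Expand $\mathbb E[\check M^*-\hat M^*_t]$ by (6). Since $L\ge0$, each term is at most the sum of the corresponding terms for the fixed designs. For a fixed design, $y^i$ is independent of arm $i$, so Proposition 4.1 applies. With $\bar\alpha=\sum_i\alpha^i$, and $C$ now depending on the reserves, we obtain
$$\sqrt n\,\mathbb E[\check M^*-\hat M^*_t]\le C\bar\alpha((b,t])+\omega_n(t),\tag{14}$$
where
$$\omega_n(t)=C\sqrt n\int_{(0,t]}\min\Big(1,\frac d{n(t-u)}\Big)d\bar\alpha(u),\qquad\int_0^1\omega_n(t)\,dt=O\Big(\frac{\log n}{\sqrt n}\Big).$$
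Taking $b=0$ shows that $\sqrt n\,\mathbb E[M^*_t-\hat M^*_t]-\omega_n(t)$ is bounded above, uniformly in $n$ and $t$.

Now take $t$ outside the grid and such that no $t-s_l$ is an atom of $\bar\alpha$. This excludes countably many values. Take $b<t$ larger than every grid point below $t$.

The event $\Gamma_n$ that a given design is used belongs to $\mathcal H_b\vee\mathcal N$. Its indicator converges in probability to that of the event $\Gamma\in\mathcal H_b$ on which the reserves $K^i$ take the same values. For the plans of this design, $m_n^i(u)/\sqrt n$ converges to the value of the design at time $t-u$, except possibly at the ages $t-s_l$. Almost surely $v^i_t$ does not charge those ages.

Apply the last assertion of Proposition 4.4 to each design, and sum. By (6),
$$\sqrt n\,\mathbb E[M^*_t-\check M^*]\to\frac12\sum_i\mathbb E\Big[f^i_{b,t}(M^i_t)\int_{(0,b]}\frac{dv^i_t(u)}{K^i_{t-u}}\Big]\le\sum_i\lambda^i_t(1/K^i).$$
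For the inequality, note that all the $K^i_{t-u}$ are $\mathcal H_b$-measurable. We may thus restrict the integral to $(\delta,b]$, replace $f^i_{b,t}$ by $f^i_{t-\delta,t}$ using (7), and let $\delta\to0$.

Add (14) and let $b\uparrow t$. Since $\bar\alpha\{t\}=0$,
$$\limsup_n\Big\{\sqrt n\,\mathbb E[M^*_t-\hat M^*_t]-\omega_n(t)\Big\}\le\sum_i\lambda^i_t(1/K^i).$$
The reverse Fatou lemma, applied to (13), completes the proof. □

### 5.5. The optimal payoff and the optimal strategies

**Theorem 5.6.** *Under Assumption 2.1,*
$$W_n=nV-\sqrt n\sum_{i=1}^d\kappa^i+o(\sqrt n).$$
*Each $\kappa^i$ is finite, and it is positive if and only if $\mathbb E\mu^i<\max_j\mathbb E\mu^j$. For every $\eta>0$, some reserve strategy has expected payoff at least $W_n-\eta\sqrt n$ for all large $n$.*

*Proof.* Proposition 5.3, with $\varepsilon\to0$ and $B\to\infty$, bounds the loss of all strategies from below. Proposition 5.5, applied to nearly minimizing simple reserves, gives the matching upper bound and the last assertion. The statements about $\kappa^i$ are Proposition 5.2(b). □

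**Theorem 5.7.** *Under Assumption 2.1, consider any strategies with expected payoff $W_n-o(\sqrt n)$, for instance optimal ones. Then*
$$\int_0^1\mathbb P\big(\gamma(t)\text{ does not lead at }t\big)\,dt\to0,\tag{15}$$
*and, for every arm $i$,*
$$\mathbb E\int_0^1w^i_s\Big(\psi\big(n^i(s)/\sqrt n\big)-\psi(K^{i*}_s)\Big)^2ds\to0.$$

*Proof.* Since $\mathcal L_n=o(n)$, inequality (5) with $\chi=0$ gives $\int_0^1\mathbb E\Delta_t^{\gamma(t)}dt\to0$. The leader is almost surely unique, so (15) follows.

By Theorem 5.6 and Proposition 5.3,
$$\sum_i\big(J^i(K^{i,n})-\kappa^i\big)\le C(\varepsilon+1/B)+o(1).$$
Apply (12) for each value of the noise, and use
$$|\psi(K^{i,n}_s)-\psi(n^i(s)/\sqrt n)|\le\varepsilon+1/B+o(1).$$
Then let $\varepsilon\to0$ and $B\to\infty$. □

**Remark 5.8.** Proposition 5.2(a) has a direct interpretation. Each place $x\sqrt n$ in the reserve of arm $i$ has its own stopping problem. Filling the place costs the current disadvantage of the arm. Leaving it empty costs $w^i_s/x^2$ per unit of time, through less accurate decisions later.

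## 6. Bandit solution with identical priors

When the prior means coincide, the term of order $\sqrt n$ vanishes. For identical priors much more is true, because rotation among the arms is almost free until somebody dies.

**Theorem 6.1.** *In addition to Assumption 2.1, suppose that all arms have the same prior, that $\alpha$ has no atoms in $[0,1]$, and that $\alpha(t)=O(t)$ as $t\to0$. Assign patients in rotation until the first death is observed. Afterwards choose an arm with the largest posterior mean, given the continuing follow-up of the rotated patients. This strategy has loss $O(\log^2n)$, and*
$$W_n=nV+O(\log^2n).$$

*Proof.* Generate the data that rotation of all $n$ patients would produce. Let $\tau$ be the calendar time of the first observed death, and let $\tau'\le\tau$ be the smallest of the $n$ lifetimes. On $\{\tau\le1\}$, almost surely only one death occurs at $\tau$. Indeed, entry times are distinct, and the conditional law of one lifetime given another has no atom in $[0,1]$ except possibly at that other lifetime.

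Let $B^i_j$ count those among the first $j$ patients who receive arm $i$ and have $D\ge1$. Put
$$\Theta=\max_i\max_{j\le n}\frac{1+j}{1\vee B^i_j}.$$
This variable is independent of $\tau'$. By Hoeffding's inequality, $\mathbb P(B^i_j<jG^i(1)/(2d))$ decays exponentially in $j$. Hence $\mathbb E\Theta\le C$.

*Before $\tau$.* The value $t+\rho_t$ is common to all arms, so $\Delta^i_t\le t+\rho_t-M^i_t\le QA^i(t)$. On $\{\tau>t\}$ the posterior mean of $A^i(t)$ is $\int_{(0,t]}d\alpha/(c+Y^i)$. Therefore
$$\mathbb E\big[\mathbb 1\{\tau>t_k\}\Delta^{\gamma_k}_{t_k}\big]\le C\int_{(0,t_k]}\frac{d\alpha(u)}{1+n(t_k-u)}.$$
The sum over $k$ is $O(\log n)$.

*After $\tau$.* Condition on the data at $\tau$ and on all dropout ages. The arms are then independent beta-Stacy processes, with measures $\alpha+N^i_\tau$ of mass at most $\alpha(1)+1$ on $[0,1]$. The age intervals still to be observed up to a time $t\ge\tau$ are fixed.

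By (6), Proposition 4.1 and Remark 4.2, the conditional expectation of $M^*_t-\hat M^*_t$ is at most that of
$$2Q\sum_i\int_{(0,t]}\frac{S^i(u-)}{c(u)+Y^i(u)}\,d(\alpha+N^i_\tau)(u).$$
Here $Y^i$ includes the follow-up both before and after $\tau$.

Let $m'(u)$ count the patients rotated to arm $i$ who have $D\ge1$ and entered by $t-u$. All but at most one of them are alive at $\tau$. Given also $F^i$, these survivors reach age $u$ independently, each with probability at least $S^i(u-)$. By the binomial bound in the proof of Proposition 4.1, the integrand has conditional mean at most
$$\frac C{1\vee m'(u)}\le\frac{C\Theta}{1+n\min(t-u,\tau)}.$$
Summing over $t=t_k$, we find that these patients contribute at most
$$C\Big(\log n+\mathbb E\frac n{1+n\tau'}\Big)$$
to (4).

Given that $j$ patients on an arm survive age $t$, the next one dies by age $t$ with probability at most $\alpha(t)/(j+\inf_{(0,1]}\beta)$. Thus $\mathbb P(\tau'\le t)\le Ct\log n$, and
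$$\mathbb E\frac n{1+n\tau'}\le1+C\log n\int_0^1\frac{n^2t}{(1+nt)^2}\,dt=O(\log^2n).$$
Finally, (4) gives $W_n\le nV+O(1)$. □

## 7. Applications

### 7.1. Dirichlet arms

Assumption 2.1 holds for every Dirichlet prior whose base measure has a finite mean and full support on $(0,\infty)$, provided $G(1)>0$. The total mass may be arbitrarily small. This includes the example in Section 6.2 of Peluso, Mira and Muliere (2017), with exponential prior guesses of means 10 and 12. In that example $\kappa^2=0<\kappa^1$, for an accrual period of any length.

### 7.2. The price of censored and missing responses

The value $V$ does not depend on dropout. The constant $\kappa^i$ depends on it only through the factor $1/G^i$ in $v^i_t$. Heavier dropout on an arm therefore cannot lower its own constant, and it leaves the others unchanged. Dropout on an arm with the largest prior mean affects neither term of the expansion.

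Suppose that responses on arm $i$ are additionally missing with probability $1-p$. Then $w^i$ becomes $w^i/p$. Rescaling $K$ shows that $\kappa^i$ and $K^{i*}$ are both multiplied by $p^{-1/2}$.

### 7.3. Thompson sampling

Thompson sampling assigns each arm with its posterior probability of having the largest $\mu^i$. Here it keeps exploring uncertainty that no current assignment can resolve. Liu, Van Roy and Xu (2023) identify a related failure in nonstationary bandits.

**Corollary 7.1.** *Under Assumption 2.1, there is $\eta>0$ such that Thompson sampling has expected payoff at most $W_n-\eta n$ for all large $n$.*

*Proof.* For small $s$, the event that all $S^j(s)>1/2$ has positive probability. On this event the $M^j_1$ have positive conditional densities on a common interval, as in Proposition 5.2(b). Hence
$$\mathbb EM^*_s<\mathbb EM^*_1\le\mathbb E\max_i\mu^i.$$

Suppose that the loss is $o(n)$ along a subsequence. The proof of (15) applies along it. The posterior law of the best arm then concentrates on the leader at $t$, in $d\mathbb P\,dt$-measure. It follows that the posterior mode equals both that leader and the best arm with probability tending to one. Thus $\mathbb EM^*_t=\mathbb E\max_i\mu^i$ for almost every $t$, a contradiction. The conclusion follows from Theorem 5.6. □

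## 8. Conclusions and further directions

Under Assumption 2.1, an optimal large survival trial gives nearly all patients the leading arm. The remaining exploration separates into one investment problem per arm, and these problems determine the second term of the optimal payoff.

Our proofs use the randomness of every arm's hazard in every age interval. They therefore do not cover lattice lifetimes or a completely known arm. We also have no lower bound matching Theorem 6.1. Finally, the stopping problems in Proposition 5.2 do not involve $n$, but their efficient numerical solution remains to be studied.
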